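\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[round]{natbib}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\He}{\mathrm{He}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Rates of Negative Sampling for Rare Events Data\\ with User and Item Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
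\maketitle

\begin{abstract}
We determine how many negative instances are needed to fit a logistic model to rare events data when every user and every item has its own intercept. With a fixed number of parameters, $n_1$ positive instances and about as many negative ones are known to give the full data rate. We show that this fails by a polynomial factor when users and items far outnumber the positives. For $m$ users, $m$ items and $n_0$ uniformly sampled negatives, the minimax squared error of the regression coefficient is, up to logarithmic factors,
\[
\inf_{k=0,1,2,\ldots}\Big\{\Big(\frac{m}{n_0}\Big)^{2k+1}+\frac1{n_1}\max\Big(1,\frac{m^2}{n_0n_1}\Big)^{k}\Big\},
\]
a rate with infinitely many phases. Reaching the rate $1/n_1$ takes exactly the order of $\min(mn_1,m^2/n_1)$ negatives, and no fixed choice of nonuniform sampling probabilities lowers this number. We attain the minimax rate with a polynomial time estimator, which works even when the weighted, log odds corrected and conditional likelihoods carry no information about the coefficient. The lower bounds apply to all estimators.
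\end{abstract}

\section{Introduction}
Logs of clicks, purchases and fraud contain few positive instances and an enormous number of negative ones. It is routine to store all of the former and a small sample of the latter. \citet{wzw}, extending \citet{wang20}, gave the theory of this practice for models with a fixed number of parameters. They showed that the number of positives sets the convergence rate, and that sampling the negatives down to the same order affects only the asymptotic variance. They also reduced this variance by nonuniform probabilities and a log odds correction; see also \citet{fh} and \citet{han}. Later work treats generalized linear models \citep{chen}, sparse models \citep{wwzz} and rare features \citep{dong}.

The data that motivate this theory have a property that it does not cover. Each instance pairs a user with an item, click models give each user and item parameters of their own, and when events are rare most of them have no positive instance. We study the simplest model of this kind, a logistic regression with an intercept for every user and every item. The classical remedy for such incidental parameters \citep{ns} is conditioning \citep{andersen}. With two sets of intercepts, conditioning relies on cycles along which positive and negative instances alternate \citep{charbonneau,graham17,jochmans,dano}. Negative sampling can remove all of these cycles. \citet{graham20} connects rare events asymptotics with sparse user--item data, but his regression does not contain these intercepts. We are not aware of a consistent estimator or a minimax bound for the regime without cycles. Our contributions are the following.
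\begin{itemize}
\item We find the minimax rate, up to logarithmic factors, as a function of the numbers of positives, negatives and users. Additional negatives keep improving the \emph{rate} long after they dominate the positives.
\item We find the exact order of the number of negatives that preserves the rate $1/n_1$. It is not monotone in $n_1$, and it equals $n_1^3$ when $n_1=\sqrt m$. No fixed sampling function does better than uniform sampling in this respect.
\item We construct a rate optimal estimator from traces of count matrices. It extracts information from users and items with no positive instance, which a conditional likelihood discards.
\item We prove matching lower bounds by hiding a confounder along a chain of latent variables, so that it can be detected only from long paths in the data.
\end{itemize}

Section~\ref{sec:setup} gives the model and the main theorem. Section~\ref{sec:est} presents the estimator, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:practical} draws practical consequences, Section~\ref{sec:num} tabulates the rate, and Section~\ref{sec:concl} concludes and lists limitations. All proofs follow the main text.

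\section{Problem setup and minimax results}\label{sec:setup}
An instance consists of a user $i\le m$, an item $j\le m$, a feature vector $\x$ and a label $y\in\{0,1\}$. We call users and items \emph{IDs}. The features take values in a fixed finite set $\cX\subset\mathbb R^d$ that contains affinely independent points $\x_0,\ldots,\x_d$. The log odds of a positive label are
\begin{equation}\label{eq:model}
\log\frac{\Pr(y=1\mid i,j,\x)}{\Pr(y=0\mid i,j,\x)}=\log\frac{n_1}{N_0}+a_i+b_j+\x\tp\bbeta ,
\end{equation}
where the known numbers $n_1$ and $N_0$ give the sizes of the two classes up to constants. The target is $\bbeta$. The effects $a_i,b_j$ and the distribution of $(i,j,\x)$ are unknown.

The instances are i.i.d.\ and their total number is Poisson. Equivalently, the negative and positive counts in the cells $(i,j,\x)$ are independent Poisson variables with means
\begin{equation}\label{eq:means}
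\frac{N_0}{m^2}\,w_\x(i,j)\qquad\text{and}\qquad\frac{n_1}{m^2}\,e^{a_i+b_j+\x\tp\bbeta}\,w_\x(i,j),
\end{equation}
for unknown \emph{exposures} $w_\x(i,j)$. Fix constants $B\ge4$ and $0<\gamma<1/2$.

\begin{assumption}\label{a1}
$B^{-1}\le w_\x(i,j)\le B$ for all cells.
\end{assumption}
\begin{assumption}\label{a2}
$\|\bbeta\|\le B$, all $e^{a_i}$ and $e^{b_j}$ are at most $B$, and the averages $m^{-1}\sum_ie^{a_i}$ and $m^{-1}\sum_je^{b_j}$ are at least $B^{-1}$.
\end{assumption}
The exposures need not be smooth or of low rank, and they may be related to the effects in any way. Individual effects have no lower bound, so some users may practically never click.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line. They depend only on $B$, $\gamma$, $\cX$ and, where it appears, the order $k$. All statements are for sufficiently large $m$.

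\subsection{Negative sampling}
We use the sampling scheme of \citet{wzw}.
\begin{algorithm}[H]
\caption{Negative sampling with a sampling function $\pi$}\label{alg1}
Keep every positive instance. Keep each negative instance $(i,j,\x)$ independently with probability $\pi(i,j,\x)$.
\end{algorithm}
Let $n_0$ be $N_0$ times the average of $\pi$ over the cells. By Assumption~\ref{a1}, the expected number of sampled negatives is of order $n_0$. The \emph{minimax squared error} of $\pi$ is
\[
\cE(\pi)=\inf\Big\{\epsilon^2:\ \text{some estimator has }\sup\Pr(\|\hat\bbeta-\bbeta\|>\epsilon)\le\tfrac14\Big\},
\]
where the supremum is over all parameters that satisfy Assumptions~\ref{a1} and \ref{a2}. We write $\cE$ for uniform sampling, $\pi\equiv n_0/N_0$. This includes the full data as the case $n_0=N_0$.

\begin{assumption}\label{a3}
$m^\gamma\le n_1\le n_0$ and $m^{1+\gamma}\le n_0\le m^2$.
\end{assumption}

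\subsection{The number of positive instances is not all that matters}
Define
\[
D=\frac{n_0}{m},\qquad \zeta=\frac{m^2}{n_0n_1},\qquad v_k=\frac{\max(1,\zeta)^k}{n_1},\qquad
\cR=\inf_{k=0,1,2,\ldots}\big\{D^{-(2k+1)}+v_k\big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3},
\[
(\log m)^{-C}\,\cR\ \le\ \cE\ \le\ C\,\cR .
\]
If $n_0\ge\min(n_1\sqrt m,\,m^2/n_1)$, then $\cE(\pi)\ge c\,\cR$ for every sampling function $\pi$. In that range $\cE\asymp\cR$, and uniform sampling is rate optimal.
\end{theorem}

The two terms of $\cR$ are a squared bias and a variance. When $\zeta>1$, the sample contains about $1/v_k$ paths in which $k+1$ positives alternate with $k$ negatives. An estimator that uses such paths has variance of order $v_k$. The bias arises because each ID has about $D$ negatives, so patterns of size $D^{-1/2}$ in the exposures cannot be learned. The shortest unused path has $2k+1$ interior edges, and each of them contributes one such factor.

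\begin{corollary}\label{cor}
Let $m^\gamma\le n_1\le m^{1-\gamma}$ and
\[
n_\star=\min\big(mn_1,\ m^2/n_1\big).
\]
If $n_0\ge n_\star$, then $\cE\asymp1/n_1$. If $n_0/n_\star\to0$, then $n_1\cE(\pi)\to\infty$ for every sequence of sampling functions.
\end{corollary}

For a fixed number of parameters, \citet{wzw} showed that nothing is lost asymptotically once $n_0/n_1\to\infty$. In model~\eqref{eq:model}, merely keeping the rate takes $\min\{m,(m/n_1)^2\}$ negatives per positive.

\section{Rate optimal estimation when the likelihood is uninformative}\label{sec:est}
\subsection{Breakdown of weighting and log odds correction}
\begin{proposition}\label{prop}
Under Assumptions~\ref{a1} and \ref{a2}, for any $\pi>0$, the following hold with probability at least $1-C/\zeta$. The supremum of the inverse probability weighted log-likelihood over unrestricted effects does not depend on $\bbeta$. The same is true for the log odds corrected log-likelihood. The conditional likelihood, given the number of positives of each ID, equals one for every $\bbeta$.
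\end{proposition}

Thus these three methods say nothing about $\bbeta$ when $n_0n_1\ll m^2$. Theorem~\ref{thm:main} shows that estimation is still possible. For example, let $n_0=mn_1$ and $n_1\ll m^{1/3}$. With high probability no sampled negative even has a user and an item that both occur in a positive instance, and yet the rate is $1/n_1$.

\subsection{A trace estimator}
Define the $m\times m$ matrices $W_\x=(w_\x(i,j)/m)$ and $P_\x=(e^{a_i+b_j+\x\tp\bbeta}w_\x(i,j)/m)$. For an integer $L\ge2$, let
\begin{equation}\label{eq:tau}
\tau(\x,\x')=\tr\big\{P_\x W_{\x'}\tp\,(P_{\x_0}W_{\x_0}\tp)^{L-1}\big\}.
\end{equation}
Exchanging the labels around an alternating cycle leaves the contribution of the effects unchanged. This gives
\begin{equation}\label{eq:ident}
\log\tau(\x,\x_0)-\log\tau(\x_0,\x)=(\x-\x_0)\tp\bbeta .
\end{equation}
We cannot estimate $\tau$ by counting cycles, since there are none. Algorithm~\ref{alg2} instead splits every factor of \eqref{eq:tau} into a low rank main part and a remainder, and drops the products with many remainders.

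\begin{algorithm}[H]
\caption{Trace estimator of order $k$ (for $v_k\le1$)}\label{alg2}
Put $L=2k+2$. Put $r=\lfloor D\rfloor$ if $k=0$, and $r=\lfloor\min(D,v_k^{-1/3})\rfloor$ if $k\ge1$.
\begin{enumerate}
\item Assign each sampled instance at random to one of $3L+1$ folds. In each fold, rescale the positive and negative counts to matrices $Y_\x$ and $Z_\x$ with means $P_\x$ and $W_\x$.
\item From the first fold, compute the best rank $r$ approximation $\hat W_\x$ of $Z_\x$. If $k\ge1$, also compute $M_\x=\hat W_\x\tp(Y_\x\hat W_\x\tp+C_0r^{-1}I)^{-1}$, where $C_0$ is a large constant.
\item Replace each of the $2L$ factors of \eqref{eq:tau} by a main part plus a remainder:
\[
W_\x\tp\ \to\ \hat W_\x\tp+(Z_\x-\hat W_\x)\tp,\qquad
P_\x\ \to\ Y'_\x M_\x Y''_\x+(Y_\x-Y'_\x M_\x Y''_\x).
\]
For each factor, take the matrices $Z,Y,Y',Y''$ from counts that have not been used before. If $k=0$, the main part of $P_\x$ is $Y_\x$ and its remainder is zero.
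\item Expand the product. Let $\hat\tau(\x,\x')$ be the sum of the traces of the terms with at most $2k$ remainders.
\item Solve \eqref{eq:ident} for $\x=\x_1,\ldots,\x_d$ with $\hat\tau$ in place of $\tau$, and project the solution onto $\{\|\bbeta\|\le B\}$. Return $\mathbf 0$ if any step is undefined.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3} and uniform sampling, for each fixed $k$ with $v_k\le1$, the output $\hat\bbeta_k$ of Algorithm~\ref{alg2} satisfies
\[
\Pr\big[\|\hat\bbeta_k-\bbeta\|^2\le C\{D^{-(2k+1)}+v_k\}\big]\ge0.9 .
\]
\end{theorem}

\begin{remark}
Truncating an expansion around a pilot is the idea behind higher order influence functions \citep{robins}. The difficulty here is that $P_\x$ has no pilot, because most of its rows and columns contain no observation. We estimate only a small core $M_\x$ for which $P_\x M_\x P_\x\approx P_\x$, as in pseudoskeleton approximation \citep{gtz}, and let fresh positives supply the outer factors. The negatives locate this core.
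\end{remark}

\section{Lower bounds for all estimators}\label{sec:lower}
\subsection{Nonuniform sampling probabilities}
\begin{theorem}\label{thm:design}
Under Assumptions~\ref{a1} and \ref{a2}, if $1\le n_1\le m^2$, then every sampling function satisfies
\[
\cE(\pi)\ge c\,\Big[\frac1{n_1}+\min\Big\{\frac1D,\ \frac{\zeta}{n_1},\ 1\Big\}\Big].
\]
\end{theorem}

\subsection{The higher order phases}
\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{a1}--\ref{a3}, if $\zeta>1$, then for each fixed $k\ge2$,
\[
\cE\ge(\log m)^{-C}\min\big\{D^{-(2k-1)},\ v_k\big\}.
\]
\end{theorem}

Both proofs use information percolation \citep{es,pw,ab}, which replaces many weak observations by a sparse random graph of strong ones. For Theorem~\ref{thm:lower} we give the IDs latent coordinates whose joint law on an instance is modelled on a Gaussian with tridiagonal covariance. The feature shifts the first coordinate and the label shifts the last. The \emph{inverse} covariance connects the two ends, which produces a nonzero $\bbeta$. The data reveal the \emph{covariance}, which connects only neighbouring coordinates, so detecting the sign of $\bbeta$ takes a long path.

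\section{Practical considerations}\label{sec:practical}
\paragraph{Pilots.}
A rule with $\pi\le Cn_0/N_0$ can be simulated by thinning a uniform sample that is $C$ times larger. This remains true if $\pi$ is computed from a pilot fitted to a further uniform sample of no larger size. Since $\cR$ changes by a constant factor when $n_0$ and $n_1$ do, the lower bound of Theorem~\ref{thm:main} applies to all such rules.

\paragraph{Letting the positives guide the sampler.}
The polynomial cost can be avoided by leaving the framework of Algorithm~\ref{alg1}, provided that the log is dense. Suppose $n_1\le m^2\le N_0$. Keep a negative with probability $m^2/N_0$ if its pair $(i,j)$ has a positive, and discard it otherwise. This keeps $O(n_1)$ negatives on average. Let $T(\x,\x')$ count the couples of a positive with feature $\x$ and a kept negative with feature $\x'$ on the same pair. It is a sum of independent products of Poisson variables, with variance $O(n_1)$ and mean $n_1\tr(P_\x W_{\x'}\tp)\asymp n_1$. Hence the ratio $T(\x,\x_0)/T(\x_0,\x)$, of the type introduced by \citet{mh}, estimates $e^{(\x-\x_0)\tp\bbeta}$ with squared error $O_P(1/n_1)$. By Corollary~\ref{cor}, this matching saves a factor $\min\{m,(m/n_1)^2\}$ in storage over every fixed sampling function.

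\section{Numerical illustration}\label{sec:num}
If $n_1=m^s$ and $n_0=m^{1+t}$, Theorem~\ref{thm:main} gives $\cE=m^{-e(s,t)+o(1)}$ with
\[
e(s,t)=\max_{k\ge0}\ \min\big\{(2k+1)t,\ s-k\max(0,1-s-t)\big\}.
\]
Table~\ref{tab} evaluates this formula; it is not a simulation. The theory for a fixed number of parameters would give the exponent $s$ throughout each row. The order needed is unbounded near $(s,t)=(1,0)$, so $e$ has infinitely many linear pieces.

\begin{table}[H]
\centering
\caption{The minimax exponent $e(s,t)$, with the smallest optimal order $k$ in parentheses.}\label{tab}
\begin{tabular}{lcccccc}\toprule
 & $t=0.02$ & $t=0.05$ & $t=0.1$ & $t=0.2$ & $t=0.3$ & $t=0.5$\\\midrule
$s=0.3$ & 0.02 (0) & 0.05 (0) & 0.10 (0) & 0.20 (0) & 0.30 (0) & 0.30 (0)\\
$s=0.5$ & 0.02 (0) & 0.05 (0) & 0.10 (0) & 0.20 (0) & 0.30 (0) & 0.50 (0)\\
$s=0.7$ & 0.10 (2) & 0.20 (2) & 0.30 (1) & 0.60 (1) & 0.70 (1) & 0.70 (1)\\
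$s=0.9$ & 0.30 (7) & 0.60 (6) & 0.90 (4) & 0.90 (2) & 0.90 (1) & 0.90 (1)\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusions, discussion, and limitations}\label{sec:concl}
We have found the minimax rate of negative sampling with user and item effects, an estimator that attains it, and the number of negatives that preserves the rate $1/n_1$. With these effects the negatives have a second task. They must show how exposure varies across IDs, and this can take far more data than the positives suggest.

The results have the following limitations. 1) A logarithmic gap remains in the phases governed by Theorem~\ref{thm:lower}, and there the lower bound covers only sampling functions within a constant multiple of uniform. 2) Theorem~\ref{thm:design} takes the worst case after $\pi$ is fixed, so it does not cover designs that concentrate on a randomly chosen set of IDs. 3) The lower bounds use IDs that practically never produce a positive. We do not know whether the rate is the same when all effects are bounded below. 4) We assume finitely many feature values, equally many users and items, and a correct model. Limiting distributions, and embeddings in place of intercepts, remain open.

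\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Proofs\end{center}

We compute expected numbers of subgraphs by the multivariate Mecke formula \citep[Theorem~4.4]{lp}. It states that the expectation of a sum over tuples of distinct points of a Poisson process is the integral, against the product intensity, of the expected summand with those points added.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
We use Theorems~\ref{thm:upper}--\ref{thm:lower}, which are proved below. Let $k$ be the smallest nonnegative integer with $D^{-(2k+1)}\le v_k$. Since $D\ge m^\gamma$ and $v_k\ge m^{-2}$, we have $k\le\lceil1/\gamma\rceil$. The sequence $v_0,v_1,\ldots$ is nondecreasing, so the infimum defining $\cR$ is attained within a factor two by an order at most $k$. Theorem~\ref{thm:upper} with that order gives $\cE\le C\cR$.

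If $\zeta\le1$ or $k=0$, then $\cR\le2/n_1$ and Theorem~\ref{thm:design} applies. Otherwise the orders $k$ and $k-1$ give
\[
\cR\le2\min\{v_k,\ D^{-(2k-1)}\}.
\]
Apply Theorem~\ref{thm:design} if $k=1$ and Theorem~\ref{thm:lower} if $k\ge2$. The condition $n_0\ge m^2/n_1$ means $\zeta\le1$. When $\zeta>1$, the condition $n_0\ge n_1\sqrt m$ means $D^{-3}\le v_1$, so $k\le1$. In both cases only Theorem~\ref{thm:design} is used, which proves the last claim of Theorem~\ref{thm:main}.

For the corollary, if $n_0\ge n_\star$ we thin the sample so that $n_0=n_\star$. Then Assumption~\ref{a3} holds, and either $D=n_1$ or $\zeta=1$. Thus $\cR\le2/n_1$. Conversely, Theorem~\ref{thm:design} gives $n_1\cE(\pi)\ge c\{1+\min(n_\star/n_0,n_1)\}$. \qed

\section{Proof of Proposition~\ref{prop}}
Direct each positive from its user to its item, and each sampled negative from its item to its user. We count cycles as in the planted matching problem \citep{dwxy}. In a directed cycle of length $2s$, the ordered list of negatives determines the pairs on which the positives lie. The expected number of such cycles is therefore at most $(Cn_0)^s(Cn_1/m^2)^s=(C/\zeta)^s$. So the graph is acyclic with probability at least $1-C/\zeta$.

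In that case there is an integer function $\phi$ on the IDs that decreases along every edge. Take $a_i=t\phi(i)$ and $b_j=-t\phi(j)$, and let $t\to\infty$. For any $\bbeta$ and any finite offsets, the fitted probability of every observed label tends to one. This proves the first two claims. Two labelings with the same numbers of positives at every ID differ on a set of edges with equal in-degree and out-degree everywhere. A nonempty set of this kind contains a directed cycle, which proves the third claim. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\paragraph{Step 1: rescaling.}
Let $A=\mathrm{diag}(e^{a_i/2})$ and $\Gamma=\mathrm{diag}(e^{b_j/2})$. Omitting the subscript $\x$, put
\[
\tilde Y=A^{-1}Y\Gamma^{-1},\quad \tilde P=A^{-1}P\Gamma^{-1},\quad
\tilde Z=AZ\Gamma,\quad \tilde W=AW\Gamma,\quad G=A\hat W\Gamma,\quad \tilde M=\Gamma MA .
\]
These substitutions change neither $\tau$ nor any trace in Algorithm~\ref{alg2}. We have $\tilde P_\x=e^{\x\tp\bbeta}\tilde W_\x$, so
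\[
\tau(\x,\x')=e^{\{\x+(L-1)\x_0\}\tp\bbeta}\,\tr\big\{\tilde W_\x\tilde W_{\x'}\tp(\tilde W_{\x_0}\tilde W_{\x_0}\tp)^{L-1}\big\}.
\]
Transposition shows that the last trace is symmetric in $\x$ and $\x'$, which proves \eqref{eq:ident}. By Assumptions~\ref{a1} and \ref{a2}, this trace lies in $[B^{-4L},B^{4L}]$. It therefore suffices to show that, with probability at least $0.9$,
\begin{equation}\label{eq:goal}
|\hat\tau-\tau|^2\le C\{r^{-(2k+1)}+v_k\}
\end{equation}
for the $2d$ traces that are used. Indeed, the choice of $r$ gives $r^{-(2k+1)}\le C\{D^{-(2k+1)}+v_k\}$. If this bound is small, the logarithm is Lipschitz on the relevant range. If it is not small, the claim follows from the final projection.

By Poisson thinning, all count matrices are independent and have independent entries. The entries of $\tilde Y$ have variance at most $C/n_1$, and those of $\tilde Z$ have variance at most $C/n_0$. Also $\|\tilde P\|_F,\|\tilde W\|_F\le C$.

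\paragraph{Step 2: the pilot $\hat W$.}
Let $X$ be the matrix of raw negative counts behind $Z$ in the first fold, so that $Z=(3L+1)X/D$. Theorem~3.1 of \citet{bvh} states that a matrix with independent $N(0,\sigma_{ij}^2)$ entries has expected norm at most a constant times
\[
\max_i\Big(\sum_j\sigma_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\sigma_{ij}^2\Big)^{1/2}+\max_{i,j}\sigma_{ij}\sqrt{\log m}.
\]
By Gaussian symmetrization, $\Exp\|X-\Exp X\|$ is at most a constant times the expectation of this expression with $\sigma_{ij}=X_{ij}$.

Each fixed moment of $X_{ij}$ is at most $CD/m$. By Rosenthal's inequality, $\sum_jX_{ij}^2$ has mean at most $CD$ and $p$th absolute central moment at most $CD^{p/2}$, where we take $p=2/\gamma$. Since $m^{1/p}\le D^{1/2}$, it follows that $\Exp\max_i\sum_jX_{ij}^2\le CD$. The same holds for columns, and $\Exp\max X_{ij}\le C\log m$. Hence $\|Z-W\|\le CD^{-1/2}$ for all $\x$ with probability at least $0.99$.

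The $(r+1)$th singular value of $W$ is at most $Br^{-1/2}$, and $r\le D$. By Weyl's inequality, $\|\hat W-W\|\le2\|Z-W\|+Br^{-1/2}$ and $\|\hat W\|_F\le\|W\|_F+\sqrt r\|Z-W\|$. On the event above,
\begin{equation}\label{eq:G}
\|\tilde W-G\|\le Cr^{-1/2},\qquad\|G\|_F\le C .
\end{equation}

\paragraph{Step 3: the core $M$.}
Let $k\ge1$. We show that, outside a further event of probability $0.01$,
\begin{equation}\label{eq:M}
\|\tilde M\|_F\le Cr,\qquad \|\tilde P\tilde M\|+\|\tilde M\tilde P\|\le C,\qquad \|\tilde P-\tilde P\tilde M\tilde P\|\le Cr^{-1/2}.
\end{equation}
Put $\theta=e^{\x\tp\bbeta}$ and $\omega=C_0/r$. Let $G=USV\tp$ be a thin singular value decomposition, of rank at most $r$. Write $U\tp\tilde YV=\theta S+\Delta$, with $\tilde Y$ from the first fold. Since $U,V$ are independent of $\tilde Y$ and $r^3\le n_1$,
\[
\Exp\|U\tp(\tilde Y-\tilde P)V\|_F^2\le Cr^2/n_1\le C/r .
\]
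With \eqref{eq:G} and Markov's inequality, this gives $\|\Delta\|\le Cr^{-1/2}$ for all $\x$, with a constant that does not involve $C_0$.

Let $R=S(\theta S^2+\omega I)^{-1}$. Then $\|R\|\le(4\theta\omega)^{-1/2}$ and $\|SR\|\le1/\theta$. Choose $C_0$ so large that $\|\Delta\|\|R\|\le1/2$. Then
\begin{align*}
\tilde M&=G\tp(\tilde YG\tp+\omega I)^{-1}=VS(\theta S^2+\Delta S+\omega I)^{-1}U\tp\\
&=VR(I+\Delta R)^{-1}U\tp=V(I+R\Delta)^{-1}RU\tp .
\end{align*}
Thus $\|\tilde M\|\le C\sqrt r$, $\|\tilde M\|_F\le Cr$, and $\|G\tilde M\|,\|\tilde MG\|\le2/\theta$. Moreover,
\[
\theta G-\theta^2G\tilde MG=U\big\{\theta\omega R+\theta^2SR(I+\Delta R)^{-1}\Delta RS\big\}V\tp
\]
has norm at most $Cr^{-1/2}$. Since $\|\tilde P-\theta G\|\le Cr^{-1/2}$, these bounds give \eqref{eq:M}.

From now on we condition on the first fold and assume \eqref{eq:G} and \eqref{eq:M}.

\paragraph{Step 4: bias.}
The $2L$ factors are independent, so the sum of the traces of all terms has mean $\tau$. After rescaling, the mean of every main part and of every remainder has Frobenius norm at most $C$. The mean of every remainder has operator norm at most $Cr^{-1/2}$. A dropped term contains at least $2k+1$ remainders. Bound $2k+1$ of them in operator norm, and the other factors, of which there are at least two, in Frobenius norm. This gives $|\Exp\hat\tau-\tau|\le Cr^{-(2k+1)/2}$.

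\paragraph{Step 5: variance.}
Let $E_1,\ldots,E_s$ be independent matrices with independent centered entries, those of $E_t$ having variance at most $\sigma_t^2$. For fixed matrices $F_1,\ldots,F_s$,
\begin{equation}\label{eq:var}
\Exp\{\tr(E_1F_1\cdots E_sF_s)\}^2\le\prod_{t=1}^s\sigma_t^2\|F_t\|_F^2 .
\end{equation}
Indeed, the monomials $\prod_tE_t(i_t,j_t)$ are orthogonal, and their coefficients are $\prod_tF_t(j_t,i_{t+1})$ with $i_{s+1}=i_1$.

Multiply out a retained term, and write each count matrix as its mean plus noise. This expresses $\hat\tau-\Exp\hat\tau$ as a bounded number of traces of the form in \eqref{eq:var}. Read each product cyclically. Call a maximal string of adjacent noise matrices a \emph{run}, and the nonempty product between consecutive runs a \emph{gap}. There are as many gaps as runs.

Within a run, positive and negative noise matrices alternate, and the matrices $F_t$ between them equal $I$, with $\|I\|_F^2=m$. Suppose a run has $z$ negative and $p$ positive matrices. A negative noise matrix comes only from a remainder. So does a positive one that lies between two negative ones, because in a main part it would be adjacent to $\tilde M$. Hence $2z-1\le2k$, that is, $z\le k$. The run contributes at most $Cm^{p+z-1}n_1^{-p}n_0^{-z}$ to \eqref{eq:var}. For $p=z+1$, $z$, $z-1$, this is $C$ times
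\[
\frac{\zeta^z}{n_1},\qquad\frac{\zeta^{z-1}}{Dn_1},\qquad\frac{\zeta^{z-1}}{n_0},
\]
respectively. In every case it is at most $Cv_k$.

A gap that contains $\tilde W\tp$ or $G\tp$ has Frobenius norm at most $C$. This follows from \eqref{eq:G} and \eqref{eq:M}, since each $\tilde M$ in such a gap is adjacent to its own $\tilde P$. At least one gap is of this kind, because $L>2k$. If $k=0$, all gaps are of this kind. If $k\ge1$, any other gap is one of $\tilde M$, $\tilde P$, $\tilde M\tilde P$, $\tilde P\tilde M$ and $\tilde P\tilde M\tilde P$, and has Frobenius norm at most $Cr$. A trace with $\ell$ runs therefore has second moment at most $Cv_0^\ell$ if $k=0$, and at most $Cv_k(r^2v_k)^{\ell-1}$ if $k\ge1$. Both are at most $Cv_k$. Chebyshev's inequality now gives \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:design}}
We begin with a reduction that is also used for Theorem~\ref{thm:lower}. Fix $\bu\ne\mathbf 0$ such that $\chi(\x)=\bu\tp\x$ satisfies $|\chi|\le1$ on $\cX$, and put $f=n_1/m$. Let $H$ be a uniform random sign. Independently of $H$, the IDs receive latent variables, which in particular make each ID \emph{active} or \emph{inactive}. Suppose that, given these, the sampled negative and positive counts are independent Poisson variables with means
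\begin{equation}\label{eq:form}
Q_{ij\x}(1+h^0_{ij\x})\qquad\text{and}\qquad\frac{n_1}{m^2}\,1\{i,j\text{ active}\}(1+h^1_{ij\x}).
\end{equation}
Here $Q_{ij\x}=N_0\pi(i,j,\x)/m^2$, $|h^0|,|h^1|\le\eta\le1$, and $h^1_{ij\x}=0$ unless $i$ and $j$ are both active.

Independently of everything else, put in each cell a Poisson number of \emph{negative trials} with mean $2Q_{ij\x}$, and of \emph{positive trials} with mean $2n_1/m^2$. Call an ID \emph{probed} if it belongs to a positive trial. Declare each trial a \emph{link} independently with probability $\eta^2$. The \emph{auxiliary experiment} shows the trials and links, the activity of every probed ID, and one sign for each link. Given $H$ and the latent variables, these signs are independent, with mean $h^0/\eta$ for a negative link and $h^1/\eta$ for a positive link.

\begin{lemma}\label{lem}
Let $\cB$ be an event determined by the trials and links. Suppose that for each configuration outside $\cB$, the conditional law of the auxiliary experiment does not depend on $H$. Then the laws of the counts \eqref{eq:form} given $H=1$ and $H=-1$ are within total variation distance $\{2\Pr(\cB)\}^{1/2}$.
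\end{lemma}
\begin{proof}
Give every trial a sign $S$ with mean $h/\eta$. Let $S'$ be the product of $S$ and an independent sign with mean $\eta$. Count the trials with $S'=1$, omitting positive trials with an inactive ID. These counts have the law \eqref{eq:form}, and they are functions of the trials, the activities of the probed IDs and the signs $S'$.

For any Markov chain $H\to S\to S'$ with this second step, mutual information satisfies $I(H;S')\le\eta^2I(H;S)$ \citep{ag,es}. The right side is the information in an observation that shows $S$ with probability $\eta^2$ and nothing otherwise. Apply this to one trial at a time, conditionally on all other current observations. The chain rule gives
\[
I(H;\text{counts})\le I(H;\text{auxiliary experiment})\le\Pr(\cB)\log2 .
\]
By Pinsker's inequality, the left side is at least half the squared total variation distance.
\end{proof}

Our priors will satisfy Assumptions~\ref{a1} and \ref{a2} with probability $1-o(1)$, and will have $\bbeta=H\bbeta_+$ for a fixed vector $\bbeta_+$. Inactive IDs get the effect $-3\log m$. Replacing this by $-\infty$, as in \eqref{eq:form}, changes the law by $O(n_1m^{-3})=o(1)$ in total variation. If $\Pr(\cB)\le1/50$, every test of $H$ then errs with probability at least $2/5-o(1)$. An estimator that is within $\epsilon<\|\bbeta_+\|$ of $\bbeta$ with probability $3/4$ would give a test with error at most $1/4+o(1)$. Therefore
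\begin{equation}\label{eq:lecam}
\Pr(\cB)\le1/50\quad\text{implies}\quad\cE(\pi)\ge\|\bbeta_+\|^2 .
\end{equation}
We also need that, for a bounded number $u$ of given distinct IDs,
\begin{equation}\label{eq:probe}
\Pr(\text{all of them are probed})\le Cf^u .
\end{equation}
To see this, assign each ID to a positive trial containing it, and use the Mecke formula. The trials at one given ID have intensity $2|\cX|f$. Those at two given IDs have intensity at most $2|\cX|f/m\le2|\cX|f^2$.

\paragraph{The term $1/n_1$.}
Take $w\equiv1$, zero effects, and $\bbeta=\pm cn_1^{-1/2}\bu$. The negatives have the same law in both cases, and the Kullback--Leibler divergence of the positives is $O(c^2)$. Hence $\cE(\pi)\ge c/n_1$.

\paragraph{The second term.}
Call an ID \emph{light} if the sum of $Q$ over its cells is at most $10|\cX|D$. At least nine tenths of the users and of the items are light. Give the light IDs independent uniform signs $z$. An ID is active if it is light and $z=1$, and active IDs have effect zero. Let
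\[
\lambda^2=c\min\{1/D,\ \zeta/n_1,\ 1\},\qquad\bbeta=H\lambda\bu .
\]
Put $w_\x(i,j)=\exp\{-H\lambda z_iz_j\chi(\x)\}$ if $i$ and $j$ are light, and $w_\x(i,j)=1$ otherwise. Then \eqref{eq:form} holds with $h^1=0$ and $\eta=2\lambda$.

Only the negative links between light IDs have signs with nonzero mean. Let $\cB$ be the event that a path of such links joins a probed user to a probed item. By \eqref{eq:probe},
\[
\Pr(\cB)\le Cf^2m\sum_{\ell\ge1}(C\lambda^2D)^\ell\le C\lambda^2n_1/\zeta\le1/50
\]
if $c$ is small. Outside $\cB$, each component of these links has no probed user or no probed item. In each component, reverse all signs $z$ on a side that has no probed ID. This preserves the prior and the observed activities, and it has the same effect on the links as reversing $H$. Lemma~\ref{lem} and \eqref{eq:lecam} give $\cE(\pi)\ge\lambda^2\|\bu\|^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
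Put $q=2k-1$, $n=\lceil\log m\rceil$ and $K=\lceil7/\gamma\rceil$. Define $\eta$ and $\lambda$ by
\[
\eta^{2q}=c_1\min\{D^{-q},v_k\},\qquad\lambda=\eta/(C_1n^3),
\]
where $c_1$ is small and $C_1$ is large. Then $\eta^2D\le c_1^{1/q}$ and $\lambda\le m^{-\gamma/2}$.

\paragraph{Step 1: a Gaussian identity.}
For small $\rho=(\rho_1,\ldots,\rho_q)$, consider the following Gaussian law on $\mathbb R^{q-1}$. Its covariance $\Sigma$ has unit diagonal, entries $\Sigma_{t-1,t}=\Sigma_{t,t-1}=\rho_t$ for $2\le t\le q-1$, and zeros elsewhere. Its mean has first coordinate $\rho_1$, last coordinate $\rho_q$, and zeros elsewhere. Let $F(\xi;\rho)$ be its density divided by the standard Gaussian density.

Differentiating a Gaussian density in a mean is the same as applying $-\partial_{\xi_t}$. Differentiating it in a covariance is the same as applying $\partial_{\xi_{t-1}}\partial_{\xi_t}$. Taylor's formula at $\rho=0$ therefore gives a version of the expansion of \citet{kibble}:
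\begin{equation}\label{eq:kibble}
F(\xi;\rho)=\sum_{\nu\in\{0,1,\ldots\}^q}A_\nu(\xi;\rho),\qquad
A_\nu(\xi;\rho)=\prod_{t=1}^q\frac{\rho_t^{\nu_t}}{\nu_t!}\ \prod_{t=1}^{q-1}\He_{\nu_t+\nu_{t+1}}(\xi_t),
\end{equation}
where $\He_\ell$ is the monic Hermite polynomial of degree $\ell$ for the standard Gaussian law. Suppose that all $|\xi_t|\le2\sqrt{Kn}$. Then $F$ is analytic and bounded by $C$ on the complex polydisc $|\rho_t|\le c/n$. By Cauchy's estimates, for $|\rho_t|\le\lambda$,
\begin{equation}\label{eq:cauchy}
|A_\nu|\le C(C\lambda n)^{|\nu|},\qquad\sum_{|\nu|>K}|A_\nu|\le m^{-3},
\end{equation}
where $|\nu|=\sum_t\nu_t$. Call the elements of $\cK=\{\nu:1\le|\nu|\le K\}$ \emph{channels}.

We use the two parameter values
\[
\rho^0=(\lambda\chi(\x),\lambda,\ldots,\lambda,H\lambda),\qquad\rho^1=(\lambda\chi(\x),\lambda,\ldots,\lambda,0).
\]
They have the same $\Sigma$. With $\Omega=\Sigma^{-1}$,
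\begin{equation}\label{eq:ratio}
\log\frac{F(\xi;\rho^1)}{F(\xi;\rho^0)}=-H\lambda\sum_{t=1}^{q-1}\Omega_{q-1,t}\,\xi_t+\frac{\lambda^2}2\Omega_{q-1,q-1}+H\lambda^2\Omega_{q-1,1}\,\chi(\x).
\end{equation}
Since $\Sigma$ is tridiagonal, $\Omega_{q-1,1}=(-\lambda)^{q-2}/\det\Sigma$, and $\det\Sigma=1+o(1)$.

\paragraph{Step 2: two auxiliary laws.}
Let $\mu_1$ be the Gauss quadrature law with $Kn$ nodes for $N(0,1)$. It has the same moments as $N(0,1)$ up to degree $2Kn-1$. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{Kn-1}$, so they lie in $[-2\sqrt{Kn},2\sqrt{Kn}]$.

Next let $T=4n|\cK|$. We construct a law $\mu_2$ on $[-T,T]$ whose odd moments up to degree $n$ vanish and which has mass at least $1-1/(2|\cK|)$ at the point $1$. By Bernstein's inequality for derivatives, an odd polynomial $p$ of degree at most $n$ satisfies $|p(1)|\le(2n/T)\sup_{[-T,T]}|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-T,T]$, of total variation at most $2n/T$, with $\int p\,d\sigma=-p(1)$ for all such $p$. Since $p$ is odd, we can make $\sigma$ nonnegative by reflecting its negative part through the origin. Let $\mu_2$ be $\delta_1+\sigma$, normalized.

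\paragraph{Step 3: the prior.}
Each user receives the coordinates $\xi_t$ with $t$ odd, and each item those with $t$ even, where $1\le t\le q-1$. They are drawn from $\mu_1$. Each ID also receives multipliers $g_\nu$, $\nu\in\cK$, drawn from $\mu_2$. All draws are independent. An ID is active if all its multipliers equal one, which has probability at least $1/2$. A pair $(i,j)$ determines a full vector $\xi$. Put
\[
w_\x(i,j)=\begin{cases}F(\xi;\rho^0),& i\text{ and }j\text{ active},\\[1mm]
1+\sum_{\nu\in\cK}g_\nu(i)g_\nu(j)A_\nu(\xi;\rho^0),&\text{otherwise}.\end{cases}
\]
The right side of \eqref{eq:ratio} is the sum of a user term, an item term and $\x\tp\bbeta$, where
\[
\bbeta=H\lambda^2\Omega_{q-1,1}\bu,\qquad\|\bbeta\|\ge c\lambda^q .
\]
Take the user and item terms, which are uniformly $o(1)$, as the effects of the active IDs. The positive count on an active pair then has mean $n_1F(\xi;\rho^1)/m^2$. By \eqref{eq:cauchy}, $w=1+o(1)$ uniformly, so Assumptions~\ref{a1} and \ref{a2} hold with probability $1-o(1)$.

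On active pairs, replace $F$ by its expansion up to degree $K$. By \eqref{eq:cauchy}, this changes the law of the data by at most $C(n_0+n_1)m^{-3}=o(1)$ in total variation, which does not affect \eqref{eq:lecam}. The counts now have the form \eqref{eq:form}, with $Q=n_0/m^2$ and
\[
h^0=\sum_{\nu\in\cK}g_\nu(i)g_\nu(j)A_\nu(\xi;\rho^0),\qquad
h^1=1\{i,j\text{ active}\}\sum_{\nu\in\cK,\ \nu_q=0}A_\nu(\xi;\rho^1).
\]
Both are bounded by $CT^2\lambda n$, which is at most $\eta$ if $C_1$ is large.

\paragraph{Step 4: the exceptional event.}
Regard the links as the edges of a multigraph on the IDs. A \emph{segment} is either a single positive link or a nonempty path of negative links. A \emph{witness} is a path through distinct IDs made of $q$ consecutive segments, such that the first segment is negative and all $q+1$ ends of segments are probed. Let $\cB$ be the event that the graph has a cycle (including a double edge), an ID of degree greater than $n$, or a witness.

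The intensity of links on a pair is at most $\epsilon/m$, where $\epsilon=4|\cX|\eta^2D$ is as small as we wish. The expected number of cycles is at most $\sum_{\ell\ge1}\epsilon^{2\ell}$. The probability of a degree greater than $n$ is at most $2m/n!=o(1)$.

Consider witnesses with a given ordering of $p$ positive and $s=q-p$ negative segments. Let $u$ be the number of segment ends that do not lie on one of the $p$ positive segments. Then $u\ge q+1-2p=s+1-p$. Also $u\ge1$, because the first segment is negative. Summing over the lengths of the negative segments and using \eqref{eq:probe}, the expected number of these witnesses is at most
\[
Cm(\eta^2f)^p(\eta^2D)^sf^u=Cm\eta^{2q}f^{p+u}D^s .
\]
Recall that $fD=1/\zeta<1$ and $D\ge1$. If $s\ge k$, then $f^{p+u}D^s\le f(fD)^s\le f\zeta^{-k}$. If $s<k$, then $p\ge k$, and $f^{p+u}D^s\le f^{k+1}D^k=f\zeta^{-k}$. The expected number of all witnesses is thus at most $C\eta^{2q}/v_k\le Cc_1$. Hence $\Pr(\cB)\le1/50$ if $c_1$ is small.

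\paragraph{Step 5: outside $\cB$, the auxiliary experiment does not depend on $H$.}
Fix a configuration outside $\cB$. The probability of given activities and link signs $S_e$ is the prior expectation of the product of the activity indicators and the factors $(1+S_eh_e/\eta)/2$. Write $1\{\text{inactive}\}=1-1\{\text{active}\}$, multiply out, and expand each $h_e$ into channels. Each resulting term is specified by
\begin{itemize}
\item a set $E$ of links, with a channel $\nu(e)$ for each $e\in E$, and
\item a set $V$ of probed IDs that are required to be active, which contains both ends of each positive link in $E$.
\end{itemize}
By \eqref{eq:kibble}, the term depends on $H$ only through the factor $H^{\sum_{e\in E}\nu_q(e)}$, and its expectation factorizes over the IDs. Suppose that a term is nonzero and that $\sum_{e\in E}\nu_q(e)$ is odd. We will find a witness, which is a contradiction.

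At an ID outside $V$, all incident links of $E$ are negative. Each channel occurs among them an even number of times, because degrees are at most $n$ and the odd moments of $\mu_2$ vanish. Pair the links with equal channels at each such ID. Since the graph is a forest, this splits $E$ into segments. Each segment has a constant channel, both ends in $V$, and interior outside $V$.

At each end of a segment with channel $\nu$, and for each coordinate $t$ held by that end, place $\nu_t$ \emph{tokens of kind $t$} and $\nu_{t+1}$ \emph{tokens of kind $t+1$}. We connect the tokens in two ways.

\emph{Matches at an ID.} By Wick's formula \citep[Chapter~3]{janson}, for standard Gaussian $\xi$ the expectation $\Exp\prod_e\He_{\ell_e}(\xi)$ counts the perfect matchings of groups of $\ell_e$ objects in which no two objects of the same group are matched. The same formula holds under $\mu_1$, since the total degree here is at most $Kn$. Our term is nonzero. So at each ID in $V$ and each of its coordinates, we can match all tokens in such a way that matched tokens belong to different segments.

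\emph{Joins along a segment.} A segment of even length has both ends on the same side, so its two ends carry identical tokens. Join each token to its copy. A segment of odd length has a user at one end and an item at the other. For $2\le t\le q-1$, it has $\nu_t$ tokens of kind $t$ at coordinate $t-1$ at one end, and as many at coordinate $t$ at the other end. Join these in pairs. Leave its tokens of kinds $1$ and $q$ \emph{free}.

Every token has one match and at most one join. The matches and joins therefore form disjoint cycles and paths, and the ends of the paths are exactly the free tokens. Segments of even length contribute an even amount to $\sum_{e\in E}\nu_q(e)$, so the number of free tokens of kind $q$ is odd. Consequently some path starts at a free token of kind $q$, at coordinate $q-1$, and ends at a free token of kind $1$, at coordinate $1$.

A match keeps the coordinate, and a join changes it by at most one. This path therefore has at least $q-2$ joins. List the segment of its first token, the segments of its joins, and the segment of its last token. The list has at least $q$ entries. Consecutive entries are different segments that meet at an ID, and every intermediate segment is traversed from one end to the other. Different segments share no link, so the list forms a non-backtracking walk in a forest, which is a path. Its first segment has $\nu_q>0$ and hence is negative. All ends of its segments lie in $V$ and hence are probed. Its first $q$ segments form a witness.

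Thus every nonzero term is the same for $H=1$ and $H=-1$. Lemma~\ref{lem} and \eqref{eq:lecam} give
\[
\cE\ge c\lambda^{2q}\ge c(\log m)^{-6q}\min\{D^{-(2k-1)},v_k\}.
\]
This completes the proof. \qed

\end{document}
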